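# Learning Threshold Distributions from Information Diffusion Traces: Minimax Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far information travels in a network depends on the strength of its ties and on how easily its members are persuaded. The General Linear Threshold (GLT) model of Kagan, Levina and Zhu describes the first by edge weights and the second by node-specific threshold distributions. Its estimation theory requires those distributions to be known, and the joint likelihood is not concave. We give a polynomial-time estimator that fits the weights together with an unknown log-concave threshold density at every node. It applies to every directed graph, including graphs with cycles, and to every seed distribution. From $N$ traces, it estimates the law of the diffusion with squared Hellinger error $N^{-1}\sum_v\{m_v+(m_vN)^{1/6}\}$ up to logarithms, where $m_v$ is the in-degree of node $v$. We prove a matching minimax lower bound. The main tool is a global inequality: when the model is parametrized by its weights and its quantile function, the expected score of any log-concave working distribution points toward the truth. We also obtain guarantees for partially observed traces and for influence maximization on general graphs.

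## 1 Introduction

Records of who adopted an item, and in what order, are the main evidence on how influence works in a network. Predictions are usually made by fitting the Linear Threshold (LT) or Independent Cascade (IC) model to these records (Kempe et al., 2003). Both models fix in advance how a node responds to accumulated influence. Kagan, Levina and Zhu (2024), henceforth KLZ, proposed the GLT model, in which each node has its own threshold distribution $F_v$. Uniform thresholds give LT, and exponential thresholds give IC. Their experiments show that a wrong choice of $F_v$ distorts activation probabilities and spread.

This flexibility is useful only if $F_v$ can be learned. The guarantees of KLZ concern a known $F_v$ with a log-concave density. For unknown $F_v$, they observe that the likelihood problem is non-convex even in a one-parameter Beta family, and that alternating optimization is reliable only near the truth. They use a grid search, and leave open both nonparametric estimation and the theory of the joint fit.

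We solve the joint estimation problem over the whole log-concave class. Our estimator runs in polynomial time, needs no initial estimate, and returns a GLT model. Up to logarithms, its squared Hellinger error is
$$
\mathcal R_N(G)=\frac1N\sum_{v\in V}\left\{m_v+(m_vN)^{1/6}\right\}.\tag{1}
$$
This is the minimax rate for in-degrees at least logarithmic in $N$. The first term is needed even when the thresholds are known. Thus, up to logarithms, learning the threshold distribution costs nothing extra at a node with $m_v\ge N^{1/5}$. We assume no lower bound on the weights, no further smoothness, and no eigenvalue condition on the observed parent sets.

Earlier guarantees for diffusion data fix the activation mechanism. This includes convex likelihood methods (Netrapalli and Sanghavi, 2012; Pouget-Abadie and Horel, 2015), the proper learning results of Narasimhan et al. (2015) and He et al. (2016), and influence maximization from samples (Zhang et al., 2021). Unknown threshold laws also appear in binary choice and censored regression (Cosslett, 1983; Robins and Tsiatis, 1992; Zeng and Lin, 2007; Groeneboom and Hendrickx, 2018). That theory is asymptotic, uses design conditions, and does not provide polynomial-time global optimization.

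The closest algorithmic work is the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011), which learns a single-index regression with an unknown monotone Lipschitz link. We borrow its device of comparing the true index with the true inverse link evaluated at the current prediction; see also Hu et al. (2024). Juditsky and Nemirovski (2019) use a related variational inequality for known links. A trace, however, is not a single-index sample. A node is exposed repeatedly, and on a graph with cycles its activation changes the later states of its parents. Our new inequality, Theorem 3.1, handles these sequential observations and controls the Kullback–Leibler divergence. To our knowledge, no polynomial-time guarantee was previously available for them with a nonparametric threshold law.

Section 2 describes the model, and Section 3 proves the inequality. Section 4 presents the estimator and its minimax optimality. Section 5 treats influence maximization, and Section 6 discusses limitations. Longer proofs are in the Appendix.

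## 2 A statistical framework for unknown thresholds

Let $G=(V,E)$ be a simple directed graph on $n$ nodes. Node $v$ has $m_v$ parents, and $V_c=\{v:m_v\ge1\}$. We identify sets of parents with vectors $z\in\{0,1\}^{m_v}$.

**Definition 1 (GLT model).** Each $v\in V_c$ has weights $\theta_v\in[0,\infty)^{m_v}$ and a threshold $U_v\sim F_v$. A nonempty seed set $D_0\sim\mathbb P^0$ is active at time $0$. The seed set and the thresholds are independent. An inactive node $v$ becomes active at time $t\ge1$ if its set $z$ of active parents at time $t-1$ is nonempty and $\theta_v^\top z\ge U_v$. Active nodes stay active. The *trace* $\mathcal D$ records all activation times.

Zero weights are allowed, so an unknown graph can be replaced by the complete graph. The requirement $z\ne0$ is automatic for positive thresholds. It lets us use thresholds on the whole real line in intermediate steps.

**Assumption 1 (Log-concavity).** Each $F_v$ has a log-concave density $f_v$ supported in $[0,\infty)$. Its median $\mu_v$ satisfies $\mu_vf_v(\mu_v)\le B$ for a given $B\ge1$.

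The second condition limits how nearly deterministic a threshold can be. It holds with $B=1$ for every nonincreasing density, including LT and IC. It holds with $B=\alpha$ for $\operatorname{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$.

We observe $N$ independent traces with law $\mathbb P$. Traces involve $F_v$ at only finitely many points, so $(\theta_v,F_v)$ is generally not identifiable. We therefore measure the error of a fitted model by
$$
H^2(\mathbb P,\widehat{\mathbb P})=\sum_{\mathcal D}\left(\sqrt{\mathbb P(\mathcal D)}-\sqrt{\widehat{\mathbb P}(\mathcal D)}\right)^2,
$$
where both models are seeded by $\mathbb P^0$. We use the standard relations $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$.

**Definition 2 (Bracket).** The *bracket* of a non-seed node $v$ in a trace is $X_v=(z^-,z^+)$. Here $z^+$ is the set of active parents that activated $v$, and $z^-$ is the last nonempty set of active parents that failed to do so. If no such set exists, we use the symbol $z^+=+\infty$ or $z^-=-\infty$, respectively. A seed has bracket $(-\infty,+\infty)$. By convention, $\theta^\top(\pm\infty)=\pm\infty$.

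A feasible trace occurs exactly when its seed set is drawn and each threshold lies in $(\theta_v^\top z_v^-,\theta_v^\top z_v^+]$. This gives the likelihood of KLZ:
$$
\mathbb P(\mathcal D)=\mathbb P^0(D_0)\prod_{v\in V_c}\left\{F_v(\theta_v^\top z_v^+)-F_v(\theta_v^\top z_v^-)\right\}.\tag{2}
$$

To handle feedback, we use a threshold coupling of the kind familiar in epidemic theory (Sellke, 1983). Run the diffusion with $v$ forbidden to activate. Let $z_1,\dots,z_k$, with $k\le m_v$, be its successive distinct nonempty sets of active parents. If $v$ is a seed, take $k=0$. Put $z_0=-\infty$ and $z_{k+1}=+\infty$. We call $\mathcal Z_v=(z_0,\dots,z_{k+1})$ the *chain* of $v$, and its consecutive pairs *links*.

**Lemma 2.1.** *The chain $\mathcal Z_v$ is independent of $U_v$. The bracket $X_v$ is the link $(z_{j-1},z_j)$ with $\theta_v^\top z_{j-1}<U_v\le\theta_v^\top z_j$.*

*Proof.* The chain is a function of the seeds and the other thresholds. The actual and modified diffusions agree until $v$ activates. ∎

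The part of the chain after activation is unobserved. Our estimator uses only brackets.

## 3 A global ascent direction

We now fix a node and drop its subscript. We describe its model by $c=(\theta,Q)$, where $Q=F^{-1}$ is the quantile function. Call $c$ *admissible* if all weights are positive and $Q$ is an increasing bijection from $(0,1)$ onto $\mathbb R$. For a bracket $X$, write
$$
p^\pm=F(\theta^\top z^\pm),\qquad \pi_c(X)=p^+-p^-.
$$

A density $f$ is log-concave exactly when $f\circ Q=1/Q'$ is concave, since $(f\circ Q)'=(\log f)'\circ Q$ (Bobkov, 1996). This suggests the following definition.

**Definition 3 (Profile and working score).** A *profile* is a concave function $I$ on $[0,1]$ that is positive on $(0,1)$, vanishes at the endpoints, and is linear near each endpoint. Given $I$ and an admissible $c$, the *working score* of a pair $\omega=(b,R)$, with $b\in\mathbb R^m$ and $R:(0,1)\to\mathbb R$, is
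$$
T_c(\omega;X)=\frac{I(p^+)\{b^\top z^+-R(p^+)\}-I(p^-)\{b^\top z^--R(p^-)\}}{p^+-p^-}.
$$
A term with $z^\pm=\pm\infty$ is zero.

Linearity near the endpoints corresponds to exponential tails. Lemma A.1 reduces Assumption 1 to this case. By concavity, every profile satisfies, almost everywhere,
$$
-\frac1{1-p}\le\frac{I'(p)}{I(p)}\le\frac1p.\tag{3}
$$

The working score is linear in $\omega$, and $T_c(c;X)=0$. The next theorem shows that its expectation separates $c$ from the truth, even when $I$ is the wrong profile.

**Theorem 3.1.** *Suppose the node follows an admissible model $c_*=(\theta_*,Q_*)$ for which $I_*=1/Q_*'$ is a profile. Write $\pi_*=\pi_{c_*}$. For every profile $I$ and every admissible $c$,*
$$
\mathbb E\,T_c(c_*;X)\ \ge\ \Big(\inf_{(0,1)}\frac I{I_*}\Big)\;\mathbb E\log\frac{\pi_*(X)}{\pi_c(X)}.
$$

For the proof, set $\rho=I/I_*$. This function is positive, Lipschitz, and constant near each endpoint. Define
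$$
\Gamma(s)=\int_{1/2}^s\frac{I'}{I_*},\qquad r=r(p,q)=\frac{I_*(q)}{I_*(p)},\qquad \Psi(p,q,w)=\Gamma(q)-\Gamma(p)-\rho(p)\log(rw).
$$

**Lemma 3.1.** *For every increasing piecewise linear bijection $\varphi$ of $[0,1]$,*
$$
\int_0^1\Psi(\varphi(q),q,\varphi'(q))\,dq\ \ge\ (\inf\rho)\int_0^1\log\frac1{\varphi'(q)}\,dq.
$$

*Proof.* Write $p=\varphi(q)$, $w=\varphi'(q)$ and $e(s)=\varphi^{-1}(s)-s$. The function $e$ vanishes at least linearly at both endpoints, so (3) makes the following integrals absolutely convergent. By Fubini's theorem,
$$
\int_0^1\{\Gamma(q)-\Gamma(p)\}\,dq=\int_0^1\Gamma' e\,ds=\int_0^1\Big(\rho'+\rho\frac{I_*'}{I_*}\Big)e\,ds.
$$
Integration by parts and the substitution $s=\varphi(q)$ give $\int\rho'e\,ds=\int\rho(p)(w-1)\,dq$. Making the same substitution in the other term, we obtain
$$
\int_0^1\Psi\,dq=\int_0^1\rho(p)\Lambda\,dq,\qquad \Lambda=w\,\frac{I_*(p)+I_*'(p)(q-p)}{I_*(p)}-1-\log(rw).\tag{4}
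$$
Concavity of $I_*$ implies $\Lambda\ge rw-1-\log(rw)\ge0$. Hence $\int\Psi\ge(\inf\rho)\int\Lambda$.

The function $\Lambda$ does not depend on $I$. For the choice $I=I_*$ we have $\rho=1$ and $\Psi=-\log w$. Applying (4) to that choice gives $\int\Lambda=\int\log(1/w)$. ∎

*Proof of Theorem 3.1.* Condition on the chain. Let $\varphi$ be the piecewise linear map sending $F_*(\theta_*^\top z_j)$ to $F(\theta^\top z_j)$ for $j=0,\dots,k+1$. By Lemma 2.1, $q=F_*(U)$ is uniform and independent of the chain. Put
$$
p=\varphi(q),\qquad w=\varphi'(q)=\pi_c(X)/\pi_*(X).
$$
Consider the function $s\mapsto I(s)\{Q_*(\varphi^{-1}(s))-Q_*(s)\}$. It tends to zero at both endpoints, because the expression in braces is constant near each of them. Its chord over $[p^-,p^+]$ has slope $T_c(c_*;X)$.

Given $(\mathcal Z,X)$, the variable $p$ is uniform on $[p^-,p^+]$. Therefore $T_c(c_*;X)=\mathbb E[\Phi\mid\mathcal Z,X]$, where $\Phi$ is the derivative of this function at $p$:
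$$
\begin{aligned}
\Phi&=I'(p)\int_p^q\frac{ds}{I_*(s)}+\rho(p)\Big(\frac1{rw}-1\Big)\\
&\ge\Gamma(q)-\Gamma(p)+\rho(p)\Big(\frac1{rw}-1\Big)\ \ge\ \Psi(p,q,w).
\end{aligned}\tag{5}
$$
The first inequality holds for either order of $p$ and $q$, because $I'$ is nonincreasing. The second is $y-1\ge\log y$. Apply Lemma 3.1 and average over the chain. ∎

**Remark 1.** If $I=1/Q'$ is the profile of $c$ itself, then $T_c(\omega;X)$ is the derivative of $\log\pi_c(X)$ in the direction $\omega-c$. So no model with such a profile can be a stationary point of the population likelihood in $(\theta,Q)$ unless it has the true bracket probabilities. Such models do not form a convex set. The freedom to choose $I$ separately from $c$ is what allows us to search over a convex one.

## 4 Estimation and theoretical properties

### 4.1 Joint estimation of weights and thresholds

We fit each node separately. Fix a failure probability $\delta\in(0,1)$. Let $\eta$ be the largest power of two not exceeding $\delta/(100nNB)$, and set
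$$
L=\log(1/\eta),\qquad \xi=\eta^2,\qquad \zeta=\eta^8.
$$
Let $K$ be the power of two in $[32(mN)^{1/6},64(mN)^{1/6})$.

Partition $[\eta,1-\eta]$ into *blocks* $[a,2a]$ and $[1-2a,1-a]$, for $a=\eta,2\eta,\dots,1/4$. For a block $J$, let $a_J$ be its length and $I_J$ the value of $I$ at its endpoint farther from $1/2$. Multiples of $\zeta$ in $[\eta,1-\eta]$ are called *grid points*.

**Working profiles.** Any profile gives a valid direction, but the optimal rate calls for one within a constant factor of the truth. Assign a power of two to each block endpoint, with value $1$ at $1/2$ and neighboring ratios in $\{1/2,1,2\}$. Assign zero to $0$ and $1$, and take the least concave majorant. Let $\mathcal I$ be the set of profiles so obtained. Then $|\mathcal I|\le3^{2\log_2(1/\eta)}\le\eta^{-4}$.

**Search space.** For $I\in\mathcal I$, let $\Omega_I$ consist of the pairs $(b,R)$ such that:

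1. $b\in[\eta^3,\eta^{-1}]^m$ and $0\le R(1/2)\le B$.
2. $R'$ is continuous and is linear between consecutive grid points. For $p<\eta$, we have $R'(p)=R'(\eta)\eta/p$ and $R'(1-p)=R'(1-\eta)\eta/p$.
3. On each block $J$, the function $R'$ is convex, $\frac12\le I_JR'\le4$, and $|a_JI_JR''|\le4$.

We use $b$, $R(1/2)$ and the grid values of $R'$ as coordinates. In these coordinates $\Omega_I$ is a polytope, and $T_c(\cdot\,;X)$ is linear.

**Compression.** To avoid overfitting, we evaluate the score only at models with short descriptions. Given $\omega=(b,R)\in\Omega_I$, cut each block into $K$ equal parts. Also cut it wherever the step function $\lfloor Ka_JI_JR''\rfloor$ jumps. The cut points, including the block endpoints, are *knots*.

On each resulting piece $[\alpha,\beta]$, let $\widetilde R$ be the quadratic that agrees with $R$ at both ends and has second derivative $R''(\alpha+)$. Outside $[\eta,1-\eta]$, let $\widetilde R=R$. Given the knots, $\widetilde R$ is determined by its values there, its second derivatives on the pieces, and the two tail parameters $R'(\eta)$ and $R'(1-\eta)$. Round these numbers and the entries of $b$ to the nearest multiples of $\zeta^2$. The result is the *compression* $c(\omega)=(\theta,Q)$.

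Write $\widehat{\mathbb E}$ for an average over the $N$ traces, and $\widehat T_c(\omega)=\widehat{\mathbb E}\,T_c(\omega;X)$.

**Algorithm 1 (for one node).**

1. For each $I\in\mathcal I$ with $\Omega_I$ nonempty, start at any $\omega\in\Omega_I$ and repeat the following $\eta^{-24}$ times:
   - record $c=c(\omega)$;
   - replace $\omega$ by the Euclidean projection of $\omega+\eta^{13}\nabla\widehat T_c$ onto $\Omega_I$.
2. Return the recorded model $\hat c$ that maximizes $\widehat{\mathbb E}\log\{\pi_c(X)+\xi\}$.

All fitted weights are at least $\eta^3$. Replacing a fitted threshold $U$ by $\max(U,\eta^3)$ therefore changes no trace, so the output is a GLT model with positive thresholds.

### 4.2 Theoretical properties of the estimator

Throughout, $C$ denotes an absolute constant whose value may change. The proofs for this section are in Appendices A.1–A.3.

**Theorem 4.1.** *Consider any directed graph, any seed distribution, and any GLT model satisfying Assumption 1. Algorithm 1, applied to every $v\in V_c$, runs in time polynomial in $n$, $N$, $B$ and $1/\delta$. With probability at least $1-\delta$,*
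$$
H^2(\mathbb P,\widehat{\mathbb P})\le CL^5\,\mathcal R_N(G).
$$

By Hölder's inequality, $\widetilde O\big(|E|\varepsilon^{-2}+n|E|^{1/5}\varepsilon^{-12/5}\big)$ traces suffice to learn the whole diffusion within total variation $\varepsilon$. Both terms of (1) are necessary.

**Theorem 4.2.** *Let $m\ge8+\log_2N$ and $M\ge m$. There are a graph $G$, with $M$ nodes of in-degree $m$ and $m$ nodes of in-degree at most one, and a seed distribution for which every estimator satisfies*
$$
\sup_{\mathbb P}\ \Pr\Big[H^2(\mathbb P,\widehat{\mathbb P})\ge C^{-1}\min\{1,\mathcal R_N(G)\}\Big]\ge\frac12.
$$
*The supremum is over GLT models with nonincreasing log-concave threshold densities.*

**Remark 2.** The exponent differs from the familiar $N^{-4/5}$ of log-concave density estimation. A perturbation of $F$ on an interval of width $1/K$ can have height $K^{-3}$. One trace resolves at most about $m$ such intervals, and each contributes $K^{-5}$ to the squared Hellinger distance. Balancing $mK^{-5}$ with $K/N$ gives $K\asymp(mN)^{1/6}$. Some growth condition on $m$ is necessary in Theorem 4.2, since a node has only $2^m-1$ activation probabilities.

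### 4.3 Extension to partially observed traces

In the pseudo-trace setting of KLZ, one observes a random nonempty parent set $z$ and whether it activated the node. This is a trace on a star graph, and the rate improves.

**Corollary 4.1.** *Under Assumption 1, run Algorithm 1 on $N$ independent pseudo-traces, with $K$ the power of two in $[32N^{1/7},64N^{1/7})$. For every distribution of $z$, with probability at least $1-\delta$,*
$$
\mathbb E_z\big\{\widehat F(\hat\theta^\top z)-F(\theta^\top z)\big\}^2\le CL^5\Big(\frac mN+N^{-6/7}\Big).
$$

For comparison, Kakade et al. (2011, Theorem 2) obtain squared error $\widetilde O\big((mW^2/N)^{1/3}\big)$ for index norm at most $W$, over the larger class of monotone 1-Lipschitz links.

## 5 Influence maximization under the estimated model

Let $\sigma(S)$ and $\hat\sigma(S)$ be the expected numbers of nodes reached from a seed set $S$ under the true and fitted models. Conditioning on the seeds in Theorem 4.1 gives
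$$
\mathbb E_{S\sim\mathbb P^0}\{\hat\sigma(S)-\sigma(S)\}^2\le Cn^2L^5\mathcal R_N(G).
$$
Choosing seeds also requires predictions for sets that were never observed. Some coverage condition is then needed, because an unknown $F_v$ cannot be learned at levels of influence that the data never reach. A condition on each node separately is enough.

Let $\mathbb P_S$ denote the true model seeded at $S$. Define $\kappa(S)\in[1,\infty]$ as the least $\kappa\ge1$ such that
$$
\mathbb P_S(x\text{ is a link of }\mathcal Z_v)\le\kappa\,\mathbb P(x\text{ is a link of }\mathcal Z_v)
$$
for all $v\in V_c$ and $x\ne(-\infty,+\infty)$. This number can be finite even when $\mathbb P^0(S)=0$.

**Proposition 5.1.** *In the setting of Theorem 4.1, with probability at least $1-\delta$, all nonempty $S\subset V$ satisfy*
$$
|\hat\sigma(S)-\sigma(S)|\le Cn\sqrt{\kappa(S)L^5\mathcal R_N(G)}.
$$

Consequently, a maximizer of $\hat\sigma$ over any family of seed sets is suboptimal by at most twice the largest of these bounds over the family. The corresponding result of KLZ concerns bipartite graphs and known thresholds. Proposition 5.1 allows arbitrary graphs and estimated thresholds.

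## 6 Discussion

Log-concavity makes the GLT likelihood concave when the thresholds are known. We have shown that the same condition makes the problem tractable when they are unknown, at the minimax rate and in the presence of feedback.

The result has several limits. The polynomial running time has a large degree, and we have optimized neither it nor the logarithmic factors. A practical version could use a single working profile, which Theorem 3.1 justifies at the population level. The fitted densities need not be log-concave. The guarantee concerns the law of the diffusion, and inference on individual weights would need further identifying assumptions. Finally, our argument does not cover threshold densities that are not log-concave.

## A Appendix

### A.1 Section 4.1 Proofs

Multiplying a node's weights and threshold by the same positive number changes no trace. We may therefore assume $f_v(\mu_v)=1$ and $\mu_v\le B$.

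**Lemma A.1 (Regularizing the truth).** *There is a model $\mathbb P_*$ in which every node has an admissible $c_*=(\theta_*,Q_*)$ with the following properties:*

- *$\theta_*\in[\eta^3,\eta^{-1}]^m$ and $0\le Q_*(1/2)\le B$;*
- *$I_*=1/Q_*'$ is a profile, linear on $[0,\eta]$ and $[1-\eta,1]$, with $I_*(1/2)=1$.*

*For every seed set, the laws of the trace under $\mathbb P$ and $\mathbb P_*$ differ by at most $3n\eta$ in total variation. The same holds for each chain.*

*Proof.* Let $(\theta_0,Q_0)$ be the true node model. The function $I_0=1/Q_0'$ is concave and nonnegative with $I_0(1/2)=1$, so
$$
2\min(p,1-p)\le I_0(p)\le2.\tag{6}
$$
Let $I_*=I_0$ on $[\eta,1-\eta]$, extended linearly to zero at $0$ and $1$. This is a profile and also satisfies (6). Define $Q_*$ by $Q_*'=1/I_*$ and $Q_*(1/2)=Q_0(1/2)$. Obtain $\theta_*$ by clipping each weight to $[\eta^3,\eta^{-1}]$.

Replace the node models one at a time, generating the old and new thresholds from one uniform variable $q$. If $q\in[\eta,1-\eta]$, they agree and are at most $B+L/2\le\eta^{-1}$. Capping weights at $\eta^{-1}$ then has no effect. Raising the small weights changes each $\theta^\top z$ by at most $m\eta^3$. The true density is at most $2$, so by Lemma 2.1 this changes the outcome with probability at most $2m^2\eta^3\le\eta$. Each replacement thus costs at most $3\eta$. The argument also applies when one node is forbidden to activate. ∎

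**Lemma A.2 (A suitable profile).** *Some $I\in\mathcal I$ satisfies $\frac14\le I/I_*\le2$. For this $I$, there is $\omega_*=(\theta_*,R_*)\in\Omega_I$ with $\sup|R_*-Q_*|\le2\eta^6$.*

*Proof.* By (3), any profile lies between $I_J/2$ and $2I_J$ on a block $J$. Round the values of $I_*$ at the block endpoints up to powers of two. Neighboring ratios then lie in $\{1/2,1,2\}$, so these values define some $I\in\mathcal I$.

Since $2I_*$ is a concave majorant of the values, $I\le2I_*$. At block endpoints $I\ge I_*$. Hence $I\ge I_*/4$ on each block, and $I\ge I_*$ on the two tails, where both functions are linear.

On $J$ we have $I_J/4\le I_*\le2I_J$. Thus
$$
\tfrac12\le I_JQ_*'\le4,\qquad |Q_*''|=|I_*'|/I_*^2\le4/(a_JI_J)\le2\eta^{-2}.
$$
Also, $Q_*'=1/I_*$ is convex. Let $R_*'$ interpolate it at the grid points, and set $R_*(1/2)=Q_*(1/2)$. Interpolation preserves the constraints of $\Omega_I$. The two derivatives differ by at most $2\zeta\eta^{-2}$ on $[\eta,1-\eta]$ and agree on the tails. ∎

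Let $\lambda(p)=\log\{p/(1-p)\}$. Suppose an admissible model has weights at least $\eta^3$ and $Q'\le C/\{p(1-p)\}$. Then $\lambda(p^+)-\lambda(p^-)\ge\eta^3/C$ for every bracket, and so
$$
p^+-p^-=p^+(1-p^-)\big(1-e^{\lambda(p^-)-\lambda(p^+)}\big)\ge C^{-1}\eta^3\,p^+(1-p^-).\tag{7}
$$
By (6), this applies to $c_*$.

**Lemma A.3 (Compression).** *Let $I\in\mathcal I$, $\omega=(b,R)\in\Omega_I$ and $c=c(\omega)=(\theta,Q)$.*

*(a) The model $c$ is admissible and satisfies (7). The set $\mathcal C$ of all compressions, over all $I$ and $\omega$, has $\log|\mathcal C|\le C(m+KL)L$.*

*(b) The function $R-\widetilde R$ lies in the convex hull of a set $\mathcal G_I$ that does not depend on $\omega$, with $\log|\mathcal G_I|\le CKL^2$. Every $g\in\mathcal G_I$ is Lipschitz and satisfies*
$$
|(Ig)(p)|\le2\min(p,1-p)K^{-3},\qquad |(Ig)'|\le3K^{-2}.\tag{8}
$$

*(c) For the profile of Lemma A.2 and every bracket $X$,*
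$$
|T_c(\omega;X)-T_c((0,R-\widetilde R);X)|\le C\eta,\qquad |T_c(\omega_*;X)-T_c(c_*;X)|\le C\eta.
$$
*Moreover, $\|\nabla T_c(\cdot\,;X)\|_2\le C\eta^{-6}$ and $\operatorname{diam}\Omega_I\le C\eta^{-5}$.*

*Proof.* We begin with (b). Since $K\le\eta^{-1}$, all knots are grid points. On a block, $\lfloor Ka_JI_JR''\rfloor$ is nondecreasing with values in $[-4K,4K]$. There are therefore at most $9K$ pieces per block and $CKL$ pieces in all.

A piece $[\alpha,\beta]\subset J$ has length at most $a_J/K$, and $R''$ increases on it by at most $1/(Ka_JI_J)$. For a grid point $s\in(\alpha,\beta]$, define $g_s$ on the piece by
$$
g_s(\alpha)=g_s(\beta)=0,\qquad g_s''(p)=\frac{\mathbf 1(p>s)}{Ka_JI_J}.
$$
As $g_\beta=0$, the restriction of $R-\widetilde R$ to the piece is a convex combination of the $g_s$. Rolle's theorem gives $|g_s'|\le1/(K^2I_J)$, and hence $|g_s|\le a_J/(K^3I_J)$.

Let $\mathcal G_I$ contain the functions obtained by choosing a possible knot set and one $g_s$ on each piece, with value zero on the tails. Multiplying the convex weights across pieces shows that $R-\widetilde R$ lies in its convex hull. Each member is specified by $CKL$ grid points, which gives the count. Finally, $I\le2I_J$ and $|I'|\le2I_J/a_J$ on $J$, which gives (8).

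For (a), every $I\in\mathcal I$ has $2a_J\le I_J\le\eta^{-1}$. Rounding changes $\widetilde R'$ by at most $2\zeta$. Thus $1/(4I_J)\le Q'\le5/I_J$ on $J$, and the tail parameters obey the same bounds. It follows that $Q$ is an increasing bijection onto $\mathbb R$ with $Q'\le C/\{p(1-p)\}$. The rounded weights remain in $[\eta^3,\eta^{-1}]$. A compression is specified by $m+CKL$ numbers, each with at most $\eta^{-C}$ possible values.

For (c), we have $I\le4$ and $I(p)\le Cp(1-p)/\eta$. Hence (7) gives
$$
I(p^\pm)/(p^+-p^-)\le C\eta^{-4}.\tag{9}
$$
Consider a value $p=F(\theta^\top z)$. The tail parameters of $Q$ are at least $1/16$, and $\theta^\top z$, $|Q(\eta)|$ and $|Q(1-\eta)|$ are at most $C\eta^{-2}$. So if $p$ lies in a tail, then $\eta\log\{\eta/\min(p,1-p)\}\le C\eta^{-2}$. At every such value $p$, in a tail or not, we conclude that
$$
|\widetilde R(p)-Q(p)|\le C\zeta^2\eta^{-2}.
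$$
Now write $\omega=c+(0,R-\widetilde R)+(b-\theta,\widetilde R-Q)$. Since $T_c(c;X)=0$, the first bound in (c) follows from (9). The second follows from (9) and Lemma A.2.

The same tail estimate shows that the linear map $(b,R)\mapsto b^\top z-R(p)$ has norm at most $C\eta^{-2}$ in our coordinates. With (9), this bounds the gradient. Finally, $\Omega_I$ has at most $2\eta^{-8}$ coordinates, each bounded by $2/\eta$. ∎

### A.2 Section 4.2 Proofs: the upper bound

Until the last step, the data are drawn from $\mathbb P_*$. Fix a node and the profile $I$ of Lemma A.2. Set $u=C(m+KL)L$, with $C$ large enough that $|\mathcal C||\mathcal G_I|e^{-u}\le\eta$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). For independent copies of a variable $Y\le A$ with $A>0$, with probability at least $1-e^{-u}$,
$$
\widehat{\mathbb E}Y\le\mathbb EY+\sqrt{2u\,\mathbb EY^2/N}+Au/N.
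$$

For $c\in\mathcal C$, take $\varphi,q,p,w$ from the proof of Theorem 3.1, so that $\mathbb E[w\mid\mathcal Z]=1$. Let $\psi(y)=y-1-\log y$, and define
$$
\bar w=(1-\xi)w+\xi,\qquad D(c)=\mathbb E\psi(\bar w)=\mathbb E\log(1/\bar w),\qquad h^2(c)=\mathbb E(1-\sqrt w)^2.
$$
For $y\ge\xi$ we have the elementary inequalities
$$
(1-\sqrt y)^2\le\psi(y)\le CL(1-\sqrt y)^2,\qquad \log^2y\le CL\,\psi(y).\tag{10}
$$
Since $\mathbb E|w-\bar w|\le2\xi$ and $y\mapsto(1-\sqrt y)^2$ is convex, they imply
$$
h^2\le2D+4\xi,\qquad D\le CLh^2.\tag{11}
$$

**Lemma A.4 (Score at the truth).** *With probability at least $1-(N+1)\eta$, all $c\in\mathcal C$ satisfy*
$$
\widehat T_c(c_*)\ge D(c)/8-CL^2u/N.
$$

*Proof.* Let $\bar\varphi(q)=(1-\xi)\varphi(q)+\xi q$ and $\bar p=\bar\varphi(q)$, so that $\bar w=\bar\varphi'(q)$. Define
$$
\mathcal E=\{\eta\le q\le1-\eta\},\qquad Y=\Psi(\bar p,q,\bar w)\mathbf 1_{\mathcal E}.
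$$
Both $\bar p/q$ and $(1-\bar p)/(1-q)$ are at least $\xi$. From (3) and $\rho\le2$,
$$
|\Psi(\bar p,q,\bar w)+\rho(\bar p)\log\bar w|\le4|\lambda(\bar p)-\lambda(q)|.\tag{12}
$$

*Range.* On $\mathcal E$, applying (7) to $c_*$ gives $\pi_*(X)\ge\eta^4/C$. Thus $|\log\bar w|\le CL$ there, and (12) gives $|Y|\le CL$.

*Mean.* Off $\mathcal E$, (12) and $\bar w\ge\xi$ give $\Psi(\bar p,q,\bar w)\le C(L+|\lambda(q)|)$. Lemma 3.1 applied to $\bar\varphi$ therefore yields
$$
\mathbb EY\ge D/4-CL\eta.
$$

*Second moment.* Let $D_{\mathcal Z}=\int_0^1\psi(\bar\varphi')$, so that $\mathbb ED_{\mathcal Z}=D$. The function $\psi$ is convex and nonnegative. Jensen's inequality on $[0,q]$ and $[q,1]$ gives
$$
q\,\psi\Big(\frac{\bar p}q\Big)+(1-q)\,\psi\Big(\frac{1-\bar p}{1-q}\Big)\le D_{\mathcal Z}.
$$
By (10), $|\lambda(\bar p)-\lambda(q)|^2\le CLD_{\mathcal Z}/\{q(1-q)\}$. Integrate over $\mathcal E$, and use (12) with $\mathbb E\log^2\bar w\le CLD$. This gives $\mathbb EY^2\le CL^2D$.

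*Comparison with the score.* Since $w\le\bar w/(1-\xi)$, inequality (5) gives $\Phi\ge\Psi(p,q,\bar w)-C\xi$. Direct differentiation shows that
$$
\partial_s\Psi(s,q,\bar w)=-\rho'(s)\{1+\log(r(s,q)\bar w)\}.
$$
Here $\rho'$ vanishes outside $[\eta,1-\eta]$, and $|\rho'|\le4/\eta$ by (3). On $\mathcal E$ the derivative is thus at most $CL/\eta$ in absolute value. As $|p-\bar p|\le\xi=\eta^2$, we obtain $\Phi\ge Y-CL\eta$ on $\mathcal E$.

Off $\mathcal E$, the first inequality in (5) and the bounds $-2/(1-s)\le\Gamma'(s)\le2/s$ give $\Phi\ge-2+2\log\{q(1-q)\}$. Consequently,
$$
T_c(c_*;X)\ge\mathbb E[Y\mid\mathcal Z,X]-CL\eta-\Xi,
$$
where
$$
\Xi=\mathbb E\big[(2-2\log\{q(1-q)\})\mathbf 1_{\mathcal E^c}\mid\mathcal Z,X\big].
$$
The variable $\Xi$ is nonnegative, does not depend on $c$, and has mean at most $CL\eta$. By Markov's inequality, $\widehat{\mathbb E}\,\Xi\le CL/N$ with probability at least $1-N\eta$.

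Conditional expectation preserves the three bounds on $Y$. Apply Bernstein's inequality to $-\mathbb E[Y\mid\mathcal Z,X]$ and take a union bound over $\mathcal C$. The lemma follows from $C\sqrt{L^2Du/N}\le D/8+CL^2u/N$ and $\eta\le1/N$. ∎

**Lemma A.5 (Score at the iterate).** *With probability at least $1-2\eta$, all $\omega\in\Omega_I$ satisfy, with $c=c(\omega)$,*
$$
|\widehat T_c(\omega)|\le D(c)/16+Cu/N.
$$

*Proof.* For $c\in\mathcal C$ and $g\in\mathcal G_I$, put
$$
W=-T_c((0,g);X)=\frac{(Ig)(p^+)-(Ig)(p^-)}{p^+-p^-}.
$$
By (8), $|W|\le3K^{-2}$ and $|Ig|\le K^{-3}$. Given the chain, weighting by $w$ assigns probability $p^+-p^-$ to each link. The sum for $\mathbb E[wW\mid\mathcal Z]$ therefore telescopes. The chain has at most $m$ interior points, so
$$
\mathbb E[wW]=0,\qquad \nu:=\mathbb E[wW^2]\le3K^{-2}\cdot2mK^{-3}\le K/N.\tag{13}
$$
Use $1-w=(1-\sqrt w)^2+2\sqrt w(1-\sqrt w)$ with the Cauchy–Schwarz inequality, and also $1\le2w+2(1-\sqrt w)^2$. These give
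$$
|\mathbb EW|=|\mathbb E(1-w)W|\le3K^{-2}h^2+2h\sqrt\nu,\qquad \mathbb EW^2\le2\nu+2h^2.
$$
Apply Bernstein's inequality to $\pm W$ for all pairs $(c,g)$. Since $K\ge32$, with probability at least $1-2\eta$,
$$
|\widehat{\mathbb E}W|\le h^2/32+C(\nu+u/N)\le D/16+Cu/N,
$$
where the last step uses (11). For fixed $c$, the variable $W$ is linear in $g$, so the bound extends to the convex hull of $\mathcal G_I$. Now apply Lemma A.3(b) and (c). ∎

*Proof of Theorem 4.1.*

*Some iterate is accurate.* Lemmas A.3(c), A.4 and A.5 show that every $\omega\in\Omega_I$, with $c=c(\omega)$, satisfies
$$
\widehat T_c(\omega_*-\omega)\ge D(c)/16-CL^2u/N.\tag{14}
$$
Let $\omega_j$ be the iterates for this $I$, let $c_j=c(\omega_j)$, and put $s=\eta^{13}$. As in Zinkevich (2003), projection onto a convex set gives
$$
\|\omega_{j+1}-\omega_*\|^2\le\|\omega_j-\omega_*\|^2-2s\,\widehat T_{c_j}(\omega_*-\omega_j)+Cs^2\eta^{-12}.
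$$
Summing over the $\eta^{-24}$ iterations shows that
$$
\min_j\widehat T_{c_j}(\omega_*-\omega_j)\le\frac{C\eta^{-10}}{s\,\eta^{-24}}+Cs\eta^{-12}\le C\eta.\tag{15}
$$
By (14), some recorded $c_j$ has $D(c_j)\le CL^2u/N$.

*The selected model is accurate.* The estimator minimizes $\widehat{\mathbb E}\ell_c$ over the recorded models, where $\ell_c=\log\{\pi_*/(\pi_c+\xi)\}$. We have $\ell_c\le\log(1/\bar w)\le2L$. By (10) and Bernstein's inequality, with probability at least $1-\eta$,
$$
\widehat{\mathbb E}\ell_c\le2D(c)+CLu/N\qquad\text{for all }c\in\mathcal C.
$$
A chain has at most $m+1$ links, so $\mathbb E[1/\pi_*]\le m+1$. Hence
$$
\mathbb Ee^{-\ell_c/2}\le\mathbb E\sqrt w+\sqrt{(m+1)\xi}\le1-h^2(c)/2+1/N.
$$
Apply Markov's inequality to $\exp(-N\widehat{\mathbb E}\ell_c/2)$. With probability at least $1-\eta$,
$$
\widehat{\mathbb E}\ell_c\ge h^2(c)-2(u+1)/N\qquad\text{for all }c\in\mathcal C.
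$$
Comparing $\hat c$ with $c_j$ gives $h^2(\hat c)\le CL^2u/N$. By (11),
$$
D_v(\hat c_v)\le CL^5\,\frac{m_v+(m_vN)^{1/6}}N.\tag{16}
$$

*From nodes to traces.* Under $\mathbb P_*$, inequality (16) fails for some node with probability at most $n(N+5)\eta$. By Lemma A.1, drawing the data from $\mathbb P$ adds at most $3nN\eta$. The total is below $\delta$.

Let $\overline{\mathbb P}$ be the model in which each node independently uses $\hat c_v$ with probability $1-\xi$, and its regularized true model otherwise. By (2), $\overline{\mathbb P}(\mathcal D)/\mathbb P_*(\mathcal D)=\prod_v\bar w_v$. Therefore
$$
\mathrm{KL}(\mathbb P_*\,\|\,\overline{\mathbb P})=\sum_{v\in V_c}D_v(\hat c_v).\tag{17}
$$
Also, $\mathrm{TV}(\mathbb P,\mathbb P_*)\le3n\eta$ and $\mathrm{TV}(\overline{\mathbb P},\widehat{\mathbb P})\le n\xi$. The triangle inequality for $H$ proves the error bound.

*Running time.* The numbers of profiles, iterations, coordinates and constraints are polynomial in $1/\eta$. Each projection is a convex quadratic program. Evaluating $F$ requires a square root or an exponential of a polynomially bounded argument. Polynomially many bits therefore suffice to compute each vector to coordinatewise accuracy $\eta^{40}$ before projecting it, which preserves (15). Accuracy $\eta$ suffices in the selection step. ∎

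### A.3 Section 4.2 Proofs: the lower bound

*Proof of Theorem 4.2.* Let $k=\lfloor m/4\rfloor$. The $m$ auxiliary nodes consist of a path $x_0\to x_1\to\dots\to x_{2k}$ and $m-2k-1$ sources. Path nodes have uniform thresholds on $[0,1]$, and path edges have weight $1$. Node $x_0$ is always seeded, so $x_t$ activates at time $t$.

Each of the other $M$ nodes, called targets, has all auxiliary nodes as parents and has no children. Targets are never seeded, and their outcomes are independent given the seeds. Weights not specified below are zero. Let $\varepsilon$ be a small absolute constant.

*Case 1: $k\ge(kN)^{1/6}$.* Seed only $x_0$, and give the targets uniform thresholds on $[0,1]$. Set $A=1$ and $\gamma=\varepsilon^2\min(1/k,1/N)$. Each target has bits $\tau_1,\dots,\tau_k\in\{0,1\}$. Its weights from $x_{2i-1}$ and $x_{2i}$ are
$$
\frac{1+\tau_i\sqrt{k\gamma}}{4k}\qquad\text{and}\qquad\frac{1-\tau_i\sqrt{k\gamma}}{4k}.
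$$
Each bit moves probability of order $\sqrt{\gamma/k}$ between two outcomes of probability of order $1/k$.

*Case 2: $k<(kN)^{1/6}$.* Choose $A=2^l$ so that $K_0=Ak$ lies in $[(kN)^{1/6},2(kN)^{1/6})$, and set $\gamma=\varepsilon^2K_0^{-5}$. Since $l\le1+\frac16\log_2N$, there are at least $l$ sources. Seed $l$ of them independently with probability $1/2$, and give them weights $2^{-1},\dots,2^{-l}$ on each target. Their total influence is $j/A$, with $j$ uniform on $\{0,\dots,A-1\}$. Give each of $x_1,\dots,x_{2k}$ weight $1/(2K_0)$.

Let $F_0$ have density proportional to $e^{-x-x^2}$ on $[0,\infty)$. Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\chi(1/2)=1$. Each target has bits $\tau_1,\dots,\tau_{K_0}$ and threshold distribution
$$
F_\tau(x)=F_0(x)+\varepsilon K_0^{-3}\sum_{i=1}^{K_0}\tau_i\,\chi(K_0x-i+1).
$$
The density and its first two derivatives change by $O(\varepsilon)$, and only on $[0,1]$. For small $\varepsilon$, the density remains positive, decreasing and log-concave.

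Given $j$, the successive influences on a target are $j/A+t/(2K_0)$ for $0\le t\le2k$. Only the $k$ bits with $jk<i\le(j+1)k$ matter. Each moves probability $\varepsilon K_0^{-3}$ between two outcomes of probability of order $1/K_0$.

*Testing bound.* In both cases the models are indexed by $d=MAk\ge8$ bits, divided into $A$ groups of size $Mk$. The seeds select one group uniformly, and $N\gamma/A\le\varepsilon^2$.

Suppose two bit vectors differ in $d_j$ positions of group $j$. Within a target, different bits affect disjoint pairs of outcomes. Conditional on $j$, the squared Hellinger distances of the targets therefore sum to at least $\gamma d_j/C$. Their chi-square divergences, and hence their KL divergences, sum to at most $C\gamma d_j$. Hellinger affinities multiply over independent targets, so
$$
H^2\ge\frac1{CA}\sum_j\min(1,\gamma d_j)\ge\frac{\sum_jd_j}{Cd}\min(1,\gamma Mk).
$$
The KL divergence between the laws of $N$ traces is at most $CN\gamma d/A\le C\varepsilon^2d$.

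The Varshamov–Gilbert lemma supplies at least $2^{d/8}+1$ bit vectors at mutual distance at least $d/8$. We apply the following form of Fano's method (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). Suppose $J+1\ge3$ models are $2s$-separated, and their sample KL divergences from one of them are at most a sufficiently small constant times $\log J$. Then every estimator errs by at least $s$ with probability at least $1/2$ under one of the models.

For small $\varepsilon$, this gives squared error at least $C^{-1}\min(1,\gamma Mk)$. In each case that is at least
$$
C^{-1}\min\Big\{1,\ M\,\frac{m+(mN)^{1/6}}N\Big\}.
$$
Since $M\ge m$, the targets account for at least half of $\mathcal R_N(G)$. ∎

### A.4 Sections 4.3 and 5 Proofs

*Proof of Corollary 4.1.* A chain now has one interior point, so every bracket has $p^-=0$ or $p^+=1$. The first bound in (8) gives $|W|\le2K^{-3}$. Thus (13) can be replaced by $\nu\le4K^{-6}\le K/N$. The proof of Theorem 4.1 uses no other property of $K$ except that it is a power of two in $[32,\eta^{-1}]$. Hence $H^2\le CL^5(m+K)/N$. Apply $\mathrm{TV}^2\le H^2$ conditionally on $z$. ∎

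*Proof of Proposition 5.1.* Work on the event where (16) holds for all nodes. For the fitted model at node $v$,
$$
D_{\mathcal Z}=\sum_{x\text{ a link of }\mathcal Z}\pi_*(x)\,\psi(\bar w(x))=\int_0^1\log\frac1{\bar\varphi'}\ \in\ [0,2L].
$$
Each summand is nonnegative and depends only on its link. The link $(-\infty,+\infty)$ contributes zero. Under the true model, the mean of $D_{\mathcal Z}$ with seed set $S$ is therefore at most $\kappa(S)$ times its mean with seeds drawn from $\mathbb P^0$.

By Lemma A.1, passing to the regularized model changes either mean by at most $6n\eta L\le L/N$. The identity (17), now with seed set $S$, gives
$$
\mathrm{KL}(\mathbb P_{*,S}\,\|\,\overline{\mathbb P}_S)\le\kappa(S)\sum_{v\in V_c}\{D_v(\hat c_v)+2L/N\}\le C\kappa(S)L^5\mathcal R_N(G).
$$
The two total variation bounds following (17) hold for every seed set. Hence $\mathrm{TV}(\mathbb P_S,\widehat{\mathbb P}_S)\le C\sqrt{\kappa(S)L^5\mathcal R_N(G)}$. The number of activated nodes lies in $[0,n]$, which proves the claim. ∎
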